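# A Short Proof of NP-Hardness for Partition into Cliques for Minimum Sum Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Moukrim, Sghiouer, Lucet and Li that Partition into Cliques for the Minimum Sum Coloring Problem (PCMSCP) is NP-hard. We start from Exact Cover by 3-Sets and use one triangle for each triple and one edge for each element. No auxiliary lemma is needed. Like the original proof, ours gives NP-completeness of the decision problem on graphs without a clique of size four, with the threshold equal to twice the number of vertices. Applied to instances where each element occurs in at most three triples, it also gives NP-completeness for maximum degree at most four.

*Keywords:* Minimum Sum Coloring, Partition into cliques, Cluster Deletion, NP-completeness.

## 1. Introduction

Partition into Cliques for the Minimum Sum Coloring Problem (PCMSCP) was introduced by Moukrim, Sghiouer, Lucet and Li, who showed that it is NP-hard [7, Theorem 1]. It asks for the best lower bound on the chromatic sum of a graph that can be obtained by splitting the graph into cliques. It has the same optimal solutions as Cluster Deletion, whose NP-hardness goes back to Natanzon [8] (see also [10]).

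The earlier proofs closest to ours fall into two groups. Those in the first group go through partitions into triangles. The proof in [7] combines an extremal bound, obtained by an exchange argument, with the nine-vertex gadget of Garey and Johnson [4]. The link with triangle partitions was also observed by Kleinberg and Ligett [5] and by Komusiewicz and Uhlmann [6]. In this approach the real work is to show that such partitions are hard to find. For maximum degree four, this was done by van Rooij, van Kooten Niekerk and Bodlaender [9].

The proofs in the second group add a large clique of universal vertices to an instance of Maximum Clique, and then estimate the optimum from both sides. Cao and Xu [3] give a short proof of this kind, and related reductions appear in [1, 2]. The resulting graphs have unbounded clique number, whereas those in [7] have clique number three.

Our purpose is to prove the theorem of [7], with this restriction retained, by a reduction that can be checked by inspection. The idea is to represent each element of an exact cover instance by an edge instead of a vertex. The nine-vertex gadget can then be replaced by a single triangle. The building blocks are not new: an edge joined to three further vertices is the clause gadget ("fan") of [9], and a triangle is the smallest of the variable gadgets ("clouds") used there. Our contribution is the direct proof obtained by starting from exact cover, where no larger variable gadget is needed.

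Section 2 defines the problem, and Section 3 contains the whole proof. Section 4 compares it with the earlier ones, and Section 5 concludes.

## 2. Partition into Cliques for MSCP

Let $G=(V,E)$ be a simple undirected graph, and let $\omega(G)$ be the largest size of a clique of $G$. The Minimum Sum Coloring Problem (MSCP) asks for a proper coloring of $G$ by positive integers whose sum is as small as possible. The colors on a clique of size $t$ add up to at least $t(t+1)/2$. Hence each partition $\Lambda=\{V_1,\ldots,V_l\}$ of $V$ into nonempty cliques gives MSCP the lower bound

$$f(\Lambda)=\sum_{i=1}^{l}\frac{|V_i|(|V_i|+1)}{2}.$$

**Definition 1** ([7])**.** *PCMSCP is the problem of maximizing $f(\Lambda)$ over all partitions $\Lambda$ of the vertices of a given graph into cliques.*

The value $f(\Lambda)$ equals $|V|$ plus the number of edges inside the parts. This explains the equivalence with Cluster Deletion, which minimizes the number of edges between the parts.

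We use the following two decision problems.

- **Exact Cover by 3-Sets (X3C).**
  *Instance:* a set $X$ of $3q$ elements and a family $U$ of $s$ three-element subsets of $X$, called *triples*.
  *Question:* is there a subfamily $U'\subseteq U$ that partitions $X$?

- **PCMSCP, decision version.**
  *Instance:* a graph $G=(V,E)$ and an integer $B$.
  *Question:* is there a partition $\Lambda$ of $V$ into cliques with $f(\Lambda)\ge B$?

X3C is NP-complete [4, problem SP2]. This is also the starting point of [7], and it is the only result that our proof of Theorem 1 quotes. The decision problem in the appendix of [7] further requires that $|V|=3k$ and that $\Lambda$ have exactly $k$ parts. We treat both versions at once.

## 3. NP-hardness of PCMSCP

**Theorem 1.** *PCMSCP is NP-hard. Its decision version is NP-complete even when $\omega(G)\le 3$, $|V|=3k$ and $B=2|V|$, whether or not the partition is required to have exactly $k$ parts.*

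*Proof.* Both versions are in NP, since a partition can be checked and evaluated in polynomial time. Given an instance $(X,U)$ of X3C, we build $G$ in polynomial time as follows.

- For each triple $S=\{x,y,z\}\in U$, take a triangle $T_S=\{x_S,y_S,z_S\}$ on three new vertices. We call $x_S$ a *copy* of $x$.
- For each element $x\in X$, take two new adjacent vertices $x',x''$, and join both to every copy of $x$.

Then $|V|=3k$ with $k=2q+s$. Set $B=2|V|$.

Two copies of the same element are never adjacent. So a clique containing $x'$ or $x''$ has at most one vertex outside $\{x',x''\}$, namely a copy of $x$. A clique consisting only of copies lies in some $T_S$. Hence $\omega(G)\le3$, and the triangles of $G$ are exactly the sets $T_S$ and $\{x',x'',x_S\}$, for $x\in S\in U$.

For $1\le t\le 3$ we have $t(t+1)/2\le 2t$, with equality exactly when $t=3$. Summing over the parts, we see that $f(\Lambda)\ge 2|V|$ if and only if every part is a triangle, in which case there are exactly $k$ parts.

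If $U'$ is an exact cover, then the triangles $\{x',x'',x_S\}$ with $x\in S\in U'$, together with the triangles $T_S$ with $S\in U\setminus U'$, partition $V$.

Conversely, let $\Lambda$ be a partition of $V$ into triangles, and put $U'=\{S\in U: T_S\notin\Lambda\}$. A copy $x_S$ lies in just two triangles, $T_S$ and $\{x',x'',x_S\}$, so

$$\{x',x'',x_S\}\in\Lambda\iff S\in U'.$$

Since each $x'$ lies in exactly one part of $\Lambda$, each $x$ lies in exactly one triple of $U'$. Thus $U'$ is an exact cover. ∎

As an illustration, let $X=\{1,\ldots,6\}$, with triples $P=\{1,2,3\}$, $Q=\{3,4,5\}$ and $R=\{4,5,6\}$. The graph has $21$ vertices, so $B=42$. For the exact cover $\{P,R\}$, the six edges $x'x''$ form triangles with the six vertices of $T_P\cup T_R$, while $T_Q$ stays whole. These seven triangles give $f(\Lambda)=42$.

The same construction recovers the degree bound known from [6, 9].

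**Corollary 1.** *Theorem 1 remains true when $G$ is also required to have maximum degree at most four.*

*Proof.* X3C remains NP-complete when each element lies in at most three triples [4, problem SP2]. For such instances $x'$ and $x''$ have degree at most four, and every copy has degree four. ∎

## 4. Comparison with Earlier Proofs

### 4.1. Proofs through triangles

Table 1 compares our reduction with that of [7] on the same instance of X3C. We may assume $s\ge q$, since otherwise there is no cover.

| | Reduction of [4, 7] | Section 3 |
|---|---|---|
| Gadget for a triple | nine new vertices | one triangle |
| Vertices | $3q+9s$ | $6q+3s$ |
| Edges | $18s$ | $3q+9s$ |
| Triangles | $7s$ | $4s$ |
| Bound on $f$ | exchange argument and its equality case | $t(t+1)/2\le 2t$ |

Table 1: Two reductions from X3C to PCMSCP

With the nine-vertex gadget, the converse direction requires following a chain of forced triangles through the gadget. Here it is a single equivalence, which holds because each copy lies in two triangles.

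The observations in [5, 6] rely on a separate hardness theorem for triangle partitions in a restricted class of graphs. Our proof includes that step. The reduction of [9] starts from Exact 3-Satisfiability, and its variable gadgets must accommodate both positive and negative occurrences. With X3C there are no negations, and every triple receives the same triangle.

### 4.2. Proofs through universal vertices

The proof in [3, Section 2] joins a graph with $m$ edges to a clique on $m$ new vertices. It has four steps: an upper estimate for the deletion cost, an exchange argument that keeps twin vertices together, a lower estimate, and a rounding step. The exchange argument can be replaced by a direct count, but the added clique must still be large enough to dominate an error term.

Our proof has no parameter to choose and no error term, and its graph has linear size. It also covers the case $\omega(G)\le3$, which the large added clique rules out. On the other hand, the reductions in [1, 2, 3] yield inapproximability results for Cluster Deletion, which we do not address.

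## 5. Conclusion

In this paper we proved that PCMSCP is NP-hard by representing the triples of an X3C instance by triangles and its elements by edges. A partition into cliques reaches the value $2|V|$ precisely when it consists of triangles, and the triples whose triangles it breaks up then form an exact cover. This gives the theorem of [7] with the same clique bound, threshold and number of parts as the original proof.

## References

[1] F. Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291, 2026.

[2] S. Azizeddin, E. Kipouridis, and N. Varma. Constrained correlation clustering: Towards optimality. arXiv:2608.05700, 2026.

[3] Y. Cao and Y. Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883, 2026.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

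[5] J. Kleinberg and K. Ligett. Information-sharing and privacy in social networks. arXiv:1003.0469, 2010.

[6] C. Komusiewicz and J. Uhlmann. Cluster editing with locally bounded modifications. *Discrete Applied Mathematics*, 160(15):2259–2270, 2012.

[7] A. Moukrim, K. Sghiouer, C. Lucet, and Y. Li. Upper and lower bounds for the minimum sum coloring problem. Manuscript.

[8] A. Natanzon. *Complexity and approximation of some graph modification problems*. Master's thesis, Tel Aviv University, 1999.

[9] J. M. M. van Rooij, M. E. van Kooten Niekerk, and H. L. Bodlaender. Partition into triangles on bounded degree graphs. In *SOFSEM 2011*, pages 558–569, 2011. See also Technical Report UU-CS-2010-005, Utrecht University, 2010.

[10] R. Shamir, R. Sharan, and D. Tsur. Cluster graph modification problems. *Discrete Applied Mathematics*, 144(1–2):173–182, 2004.
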